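# On the limits of fuzzy optimality conditions in control of membranes with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outrata, Jarušek and Stará proved that, under a calmness condition, local solutions of constrained control problems for the obstacle problem satisfy fuzzy optimality conditions. We examine this result for the Laplacian on a smooth planar domain with two-sided pointwise state bounds. If the controls are unconstrained, calmness fails at every feasible point. If they range over a closed set bounded in $L^\infty$, the fuzzy conditions hold at every feasible point, for every smooth objective. For such control sets we therefore study the least norm $R(\varepsilon)$ of the state multiplier at tolerance $\varepsilon$. Under convexity of the control set, strict complementarity and Slater-type assumptions, $\varepsilon R(\varepsilon)$ converges to the best decrease available in the linearized problem. At local solutions, a constraint qualification weaker than calmness gives $R(\varepsilon)=O(\sqrt{\ln(1/\varepsilon)})$, and an example shows that this order is optimal.

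**Keywords.** Obstacle problem, state constraints, fuzzy optimality conditions, calmness, capacity.

## 1 Introduction

In optimal control of variational inequalities, exact multiplier rules are often hard to derive. One may then settle for fuzzy ones, which hold up to an error $\varepsilon$ at points $\varepsilon$-close to the solution. Outrata, Jarušek and Stará [13, Theorem 4.3] obtained such a rule for the obstacle problem with closed control and state constraints, assuming calmness of a perturbation map. In the absence of state constraints they showed that calmness is automatic and that the multipliers can be chosen bounded [13, Proposition 4.4, Lemma 4.6]. We ask what remains of these three statements when a membrane is subject to pointwise state bounds.

Such bounds are usually treated in spaces of continuous functions, with measures as multipliers; see Casas [6] and, for the obstacle problem, Neitzel and Wachsmuth [12]. The closest negative result is due to Harder and Wachsmuth [9]. They showed that the limiting normal cone to the complementarity set is very large in dimensions above one, although it still enforces weak stationarity. The loss described below comes from the convex state constraint and leaves no condition at all.

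It is known that unbounded families of subgradients can behave badly [3]. Some approximate rules guard against this by an extra clause: a bound on the product of the multiplier norms and the mutual distances of the points [4], or asymptotic complementarity [2]. The rule of [13] has no such clause. We show that one is indispensable, and we find the exact range of useful growth restrictions. Specifically, we prove that

(i) without control constraints, the calmness assumption of [13] is never satisfied;

(ii) with controls bounded in $L^\infty$, the fuzzy conditions of [13] are always satisfied, even at global maximizers;

(iii) for such controls, multipliers of order $\sqrt{\ln(1/\varepsilon)}$ suffice at local solutions satisfying a constraint qualification, and this order cannot be lowered. At nonstationary points satisfying the regularity assumptions of Section 5, order $1/\varepsilon$ is required, and we compute the constant.

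Section 2 fixes the setting. Sections 3 and 4 prove (i) and (ii), and Sections 5 and 6 prove (iii). The constructions use logarithmic spikes, as in the example of De Giorgi and Frehse type in [13, Section 5] and in the correctors of Cioranescu and Murat [7]. The logarithmic estimates use the argument of Brezis and Gallouet [5].

We write $H=H_0^1(\Omega)$, normed by $\|\nabla\cdot\|_{L^2}$, and $H^*=H^{-1}(\Omega)$. Both norms are denoted by $\|\cdot\|$, the $L^q$ norm by $\|\cdot\|_q$, and products carry the maximum norm. Elements of $H$ are taken quasi-continuous and are extended by zero. For a set $E$, the symbols $d_E$, $T_E$, $N_E$ and $\widehat N_E$ denote the distance function and the tangent, convex normal and Fréchet normal cones. A superscript $\circ$ marks the negative polar, and $B(s,r)$ is an open disc. The constant $C$ may change from line to line.

## 2 Problem formulation and preliminaries

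Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary, $A=-\Delta$, $a\in L^\infty(\Omega)$ and $D=\{y\in H;\ y\ge0\}$. We consider the problem

$$\text{minimize }\varphi(x,y)\quad\text{subject to}\quad 0\in Ay-x+a+N_D(y),\quad x\in\omega,\quad y\in\Xi. \tag{2.1}$$

Here $\varphi$ is continuously differentiable on $H^*\times H$, the set $\omega\subset H^*$ is closed, and

$$\Xi=\{y\in H;\ \alpha\le y\le\beta\},$$

where $\alpha,\beta\in C^2(\bar\Omega)$ satisfy $\alpha<\beta$ in $\bar\Omega$ and $\alpha<0<\beta$ on $\partial\Omega$. Throughout, $(\hat x,\hat y)$ is a feasible pair, and $\varphi_x\in H$, $\varphi_y\in H^*$ are the partial derivatives of $\varphi$ at this pair.

The solution map $S:H^*\to H$ of the generalized equation is nonexpansive. For $y=S(x)$ put $\mu=x-a-Ay$ and $I(y)=\{s\in\Omega;\ y(s)=0\}$; let $\hat\mu$ correspond to $\hat x$. By [1, Theorem 6.57], $T_D(y)$ consists of the functions that are nonnegative q.e. on $I(y)$, and $N_D(y)$ of the nonpositive measures in $H^*$ carried by $I(y)$. The critical cone is

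$$\mathcal C(x)=\{z\in T_D(y);\ \langle\mu,z\rangle=0\}=\{z\in T_D(y);\ z=0\ \ \mu\text{-a.e.}\}.$$

We use three known facts.

**(F1)** The directional derivative $v=S'(x;h)$ exists and is determined by $h-Av\in N_{\mathcal C(x)}(v)$ [10].

**(F2)** The polar of the graph of $S'(x;\cdot)$ is $\{(p,\eta-Ap);\ p\in\mathcal C(x),\ \eta\in\mathcal C(x)^\circ\}$ [13, Lemma 3.1].

**(F3)** $S(x)$ is the least $y\in D$ with $Ay\ge x-a$, so $S$ is pointwise convex. For $x\in L^\infty$ one has $|AS(x)|\le|x-a|$ [14, Chapter 4].

We call $x$ *regular* if $\mathcal C(x)$ is a subspace, that is, if strict complementarity holds. Then $\mathcal C(x)=\{z;\ z=0\text{ q.e. on }I(y)\}$, and $L=S'(x;\cdot)$ is linear and self-adjoint. It satisfies $ALh-h\in\mathcal C(x)^\circ$ for all $h$, and $LAz=z$ for $z\in\mathcal C(x)$.

**Definition 2.1.** An *$\varepsilon$-certificate* at $(\hat x,\hat y)$ consists of points $(x_i,y_i)$, $i=1,2,3$, within distance $\varepsilon$ of $(\hat x,\hat y)$, and multipliers $p,\eta,\gamma,\psi$, such that

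$$|\varphi(x_1,y_1)-\varphi(\hat x,\hat y)|<\varepsilon,\qquad y_2=S(x_2),\qquad x_3\in\omega,\qquad y_3\in\Xi,$$

$$p\in\mathcal C(x_2),\qquad \eta\in\mathcal C(x_2)^\circ,\qquad \gamma\in\widehat N_\omega(x_3),\qquad\psi\in N_\Xi(y_3),$$

$$\|\nabla_x\varphi(x_1,y_1)+p+\gamma\|<\varepsilon,\qquad \|\nabla_y\varphi(x_1,y_1)-Ap+\eta+\psi\|<\varepsilon. \tag{2.2}$$

We denote by $R(\varepsilon)$ the infimum of $\|\psi\|$ over all $\varepsilon$-certificates, with $\inf\emptyset=\infty$.

These are the objects produced by the proof of [13, Theorem 4.3]. The conditions displayed in that theorem follow from them by [13, (2.8) and Lemma 3.2]. Our existence statements thus also cover the displayed conditions, while our lower bounds refer to Definition 2.1.

Since $\langle\eta,p\rangle\le0$, testing (2.2) with $p$ shows that, for small $\varepsilon$, all four multipliers are bounded by $C(1+\|\psi\|)$. Since $\psi\in N_\Xi(y_3)$, we also have

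$$\langle\psi,z-\hat y\rangle\le\varepsilon\|\psi\|\qquad\text{for all }z\in\Xi. \tag{2.3}$$

The qualification condition of [13] is *calmness* of the map

$$M(q_1,q_2)=\{(x,S(x));\ x-q_1\in\omega,\ S(x)-q_2\in\Xi\}.$$

It requires that $d_{M(0,0)}(x,y)\le C\|q\|$ for all small $q$ and all $(x,y)\in M(q)$ near $(\hat x,\hat y)$.

We need two elementary computations. For $0<\rho<r$ let

$$\chi_{s,\rho,r}=\min\Big\{1,\ \frac{\ln^+(r/|\cdot-s|)}{\ln(r/\rho)}\Big\},\qquad \kappa=\frac{2\pi}{\ln(r/\rho)},$$

and let $\nu_{s,r}$ be the uniform probability measure on $\partial B(s,r)$. Then

$$\|\chi_{s,\rho,r}\|^2=\kappa,\qquad -\Delta\chi_{s,\rho,r}=\kappa(\nu_{s,\rho}-\nu_{s,r}),\qquad \|\chi_{s,\rho,r}\|_1\le\kappa r^2/4. \tag{2.4}$$

This function has the least norm among the elements of $H_0^1(B(s,r))$ that are at least $1$ on $B(s,\rho)$.

Next, let $g_\tau$ be the heat kernel of $\mathbb R^2$ and $0<\tau\le\frac12$. We have $\int e^{-2\tau|\xi|^2}(1+|\xi|^2)^{-1}d\xi\le C\ln(1/\tau)$. The Cauchy–Schwarz inequality in Fourier variables therefore gives

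$$\big\|g_\tau*|z|\big\|_\infty\le C\sqrt{\ln(1/\tau)}\,\|z\|\qquad\text{for all }z\in H. \tag{2.5}$$

## 3 Unconstrained controls

Control constraints alone are always calm by [13, Proposition 4.4]. Pointwise state constraints alone never are, even when they are inactive.

**Theorem 3.1.** *Let $\omega=H^*$. Every neighborhood of every feasible pair contains points $(x_n,y_n)\in M(0,q_n)$ such that $q_n\to0$ and $\inf_n d_{M(0,0)}(x_n,y_n)>0$. In particular, $M$ is calm at no feasible pair.*

*Proof.* Choose $s\in\Omega$ and $c>0$ such that $\alpha\le-c$ and $\beta>0$ near $s$. Fix $\theta\in(0,1)$ and put $\delta^2=2\pi/\ln(1/\theta)$. For small $\rho$ define

$$\chi=\chi_{s,\rho,\sqrt\rho},\qquad y=(1-\chi)\hat y+(\beta+c)\chi_{s,\theta\rho,\rho}.$$

Let $\mu$ be the restriction of $\hat\mu$ to $\Omega\setminus B(s,\sqrt\rho)$. Then $y\in D$ and $\mu\in N_D(y)$, so $y=S(x)$ for $x=Ay+a+\mu$.

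On $B(s,\rho)$ the function $y-c\chi$ lies between $-c$ and $\beta$. Elsewhere it equals $(1-\chi)\hat y+\chi\cdot(-c)$. Hence $y-c\chi\in\Xi$ and $(x,y)\in M(0,c\chi)$. By (2.4), $\|\chi\|\to0$ as $\rho\to0$.

Let $y'$ be any feasible state, so that $0\le y'\le\beta$. On $B(s,\rho)$ we have $(y-y')^+\le(\beta+c)\chi_{s,\theta\rho,\rho}$, so the restriction of $(y-y')^+$ to this disc belongs to $H_0^1(B(s,\rho))$. It is at least $c$ on $B(s,\theta\rho)$. Therefore $\|y-y'\|\ge c\delta$, independently of $\rho$.

It remains to locate $(x,y)$. Since $\hat y$ is bounded, $\chi\hat y\to0$ in $H$, and so $\limsup_{\rho\to0}\|y-\hat y\|\le(\beta(s)+c)\delta$. Points have zero capacity, which gives

$$\|\mu-\hat\mu\|^2\le\int_{B(s,\sqrt\rho)}A^{-1}|\hat\mu|\,d|\hat\mu|\to0.$$

Thus $(x,y)$ lies in a prescribed neighborhood of $(\hat x,\hat y)$ if we first fix a small $\theta$ and then let $\rho\to0$. □

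## 4 Bounded controls

From now on we assume:

**(B)** $\omega$ is bounded in $L^\infty(\Omega)$.

Then $\omega$ is compact in $H^*$. By (F3) and elliptic regularity, $S(\omega)$ is bounded in $C^1(\bar\Omega)$. Put $Z=\{z\in L^2(\Omega);\ \alpha\le\hat y+z\le\beta\}$. Its support function is

$$\sigma(f)=\int_\Omega(\beta-\hat y)f^++\int_\Omega(\hat y-\alpha)f^-,\qquad f\in L^2(\Omega),$$

which measures how much $f$ violates complementarity with the state bounds. The following lemma shows that every such $f$ is a weak limit of normals to $\Xi$ taken $\varepsilon$-close to $\hat y$, and it bounds their size.

**Lemma 4.1.** *Let $f\in L^2(\Omega)$, $m>\sigma(f)$ and $\varepsilon>0$. There are $y_k\in\Xi$ and $\psi_k\in N_\Xi(y_k)$ such that*

$$\|y_k-\hat y\|\le\varepsilon,\qquad \psi_k\rightharpoonup f\ \text{ in }H^*,\qquad \limsup_k\|\psi_k-f\|\le m/\varepsilon.$$

*Proof.* Choose $\delta>0$ with $m':=\sigma(f)+2\delta\|f\|_1<m$. Take a grid of squares of side $2r$. Let $Q_i$ be the squares whose closure lies in $\Omega$, let $s_i$ be their centers, and put $c_i=\int_{Q_i}f$. For $z\in H$, Poincaré's inequality gives

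$$\|z-\langle\nu_{s_i,r},z\rangle\|_{L^2(Q_i)}\le Cr\|\nabla z\|_{L^2(Q_i)}.$$

The area of $\Omega\setminus\bigcup Q_i$ tends to zero with $r$. Hence $f_r:=\sum c_i\nu_{s_i,r}\to f$ strongly in $H^*$.

Discard the indices with $c_i=0$. Put $b_i=\beta$ if $c_i>0$ and $b_i=\alpha$ otherwise, and define

$$d_i=\delta+\sup_{Q_i}|b_i-\hat y|,\qquad \kappa_i=\frac{\varepsilon^2|c_i|}{m\,d_i},\qquad \rho_i=re^{-2\pi/\kappa_i},\qquad \chi_i=\chi_{s_i,\rho_i,r}.$$

By uniform continuity, $\sum|c_i|d_i\le m'$ for small $r$. Set

$$y_r=\hat y+\sum\chi_i(b_i-\hat y),\qquad \psi_r=\sum c_i\nu_{s_i,\rho_i}.$$

The discs $B(s_i,r)$ are disjoint, so $y_r\in\Xi$. Since $y_r=b_i$ on $\partial B(s_i,\rho_i)$, we have $\psi_r\in N_\Xi(y_r)$.

By (2.4),

$$\Big\|\sum(b_i-\hat y)\nabla\chi_i\Big\|_2^2\le\sum\kappa_id_i^2\le\varepsilon^2m'/m.$$

The remaining part $\sum\chi_i\nabla(b_i-\hat y)$ of $\nabla(y_r-\hat y)$ tends to zero in $L^2$, because $0\le\sum\chi_i\le1$ and $\|\sum\chi_i\|_1\le r^2\varepsilon^2\|f\|_1/(4m\delta)$. Thus $\|y_r-\hat y\|\le\varepsilon$ for small $r$.

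Finally, (2.4) shows that $\psi_r=f_r+Au_r$ with $u_r=\sum c_i\chi_i/\kappa_i$, and that

$$\|u_r\|^2=\sum c_i^2/\kappa_i\le m^2/\varepsilon^2,\qquad \|u_r\|_1\le r^2\|f\|_1/4.$$

Hence $u_r\rightharpoonup0$ in $H$, and any sequence $r\to0$ of small radii has the required properties. □

Compactness of $\omega$ turns this weak approximation into the norm estimates (2.2). For a regular control $x_2$ with derivative $L$, put

$$e(\psi)=\max_{x\in\omega}\big\langle x-\hat x,\ -\varphi_x-L(\varphi_y+\psi)\big\rangle\ge0,\qquad\psi\in H^*. \tag{4.1}$$

**Lemma 4.2.** *Let $x_2$ be regular and $\|x_2-\hat x\|\le\varepsilon$. If $f\in L^2(\Omega)$ satisfies $e(f)<\varepsilon^2/2$, then*

$$R(\varepsilon)\le\|f\|+\sigma(f)/\varepsilon.$$

*Proof.* Take $m>\sigma(f)$ and the sequences from Lemma 4.1. Since $\omega$ is compact, $e(\psi_k)\to e(f)$, so $e(\psi_k)<\varepsilon^2/2$ for large $k$. For such $k$, use $y_k$ as the third state and put

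$$(x_1,y_1)=(\hat x,\hat y),\qquad\psi=\psi_k,\qquad p=L(\varphi_y+\psi),\qquad\eta=Ap-\varphi_y-\psi.$$

Then $p\in\mathcal C(x_2)$, $\eta\in\mathcal C(x_2)^\circ$, and the second residual in (2.2) vanishes.

Let $x_3$ maximize $\langle x-\hat x,-\varphi_x-p\rangle-\frac12\|x-\hat x\|^2$ over $\omega$. Comparison with $x=\hat x$ gives $\|x_3-\hat x\|^2\le2e(\psi)<\varepsilon^2$. Moreover,

$$\gamma:=-\varphi_x-p-A^{-1}(x_3-\hat x)\in\widehat N_\omega(x_3),$$

and the first residual in (2.2) has norm $\|x_3-\hat x\|<\varepsilon$. We have obtained an $\varepsilon$-certificate. It remains to let $k\to\infty$ and $m\downarrow\sigma(f)$. □

**Theorem 4.3.** *Under (B), every feasible pair of (2.1) has an $\varepsilon$-certificate for every $\varepsilon>0$. Thus the conclusion of [13, Theorem 4.3] holds without calmness and without optimality.*

*Proof.* We first move the reaction $\hat\mu$ to a set of area zero. Let $\mathcal N$ be the convex cone of nonpositive measures in $H^*$ that are carried by compact subsets of $I(\hat y)$ of area zero. We claim that $\hat\mu$ lies in the closure of $\mathcal N$.

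Otherwise there is $z\in\mathcal N^\circ$ with $\langle\hat\mu,z\rangle>0$. Then $\hat\mu$ charges a compact set $E\subset I(\hat y)\cap\{z<0\}$. If $E$ has area zero, let $\mu$ be the restriction of $\hat\mu$ to $E$. If not, some line meets $E$ in a set of positive length, and we let $-\mu$ be the length measure on that set. In both cases $\mu\in\mathcal N$ and $\langle\mu,z\rangle>0$, a contradiction.

Choose $\mu'\in\mathcal N$ with $\|\mu'-\hat\mu\|<\varepsilon$, and let $K$ be its support. Since $C_c^\infty(\Omega\setminus K)$ is dense in $L^1(\Omega)$, by (B) it contains a function $q$ with

$$\max_{x\in\omega}\langle x-\hat x,-\varphi_x-q\rangle<\varepsilon^2/2. \tag{4.2}$$

For $t>0$ put $y_2=\hat y+t|q|$. The cone $N_D(y_2)$ contains $\mu'$ and does not depend on $t$. Let $(\lambda_j)$ be dense in its unit ball, and define

$$x_2=Ay_2+a+\mu'+t\sum_j2^{-j}\lambda_j.$$

Then $y_2=S(x_2)$, and $\|x_2-\hat x\|\le\varepsilon$ for small $t$. Each $z\in\mathcal C(x_2)$ annihilates every $\lambda_j$ and hence all of $N_D(y_2)$. Therefore $-z\in\mathcal C(x_2)$, and $x_2$ is regular.

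The function $q$ vanishes on $I(y_2)$, so $LAq=q$, and (4.2) says that $e(Aq-\varphi_y)<\varepsilon^2/2$. By density of $L^2$ in $H^*$, some $f\in L^2$ satisfies $e(f)<\varepsilon^2/2$. Lemma 4.2 completes the proof. □

**Example 1.** Let $\Omega$ be the unit disc, $a=0$, $\omega=\{|x|\le1\}$, $\Xi=\{|y|\le1\}$ and $\varphi=\int_\Omega y$. All states in $S(\omega)$ lie between $0$ and $1/4$. The state constraint is therefore redundant, and $M$ is calm by [13, Proposition 4.5]. The theorem of [13] applies, but its conditions also hold at the global maximizer $\hat x\equiv1$.

**Remark 4.4.** For a string, the inequalities $\alpha<\hat y<\beta$ force $\psi=0$ when $\varepsilon$ is small, because $H$ embeds into $C(\bar\Omega)$. Inactive state bounds then have no effect on the fuzzy conditions.

## 5 Size of the multipliers

We now determine how large the multipliers in Theorem 4.3 must be. In addition to (B), this section assumes the following.

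**(A1)** $\omega$ is convex and $\hat x$ is regular. We write $L=S'(\hat x;\cdot)$ and $\mathcal T=\bigcup_{t>0}t(\omega-\hat x)$.

**(A2)** $\alpha<0<\beta$ on $I(\hat y)$, and there are $h_0\in\mathcal T$ and $\delta_0>0$ with $\alpha+\delta_0\le\hat y+Lh_0\le\beta-\delta_0$.

Thus $\mathcal C(\hat x)=H_0^1(O)$ for the open set $O=\{\hat y>0\}$. Put $\ell(h)=\langle h,\varphi_x\rangle+\langle\varphi_y,Lh\rangle$ and

$$\Gamma=\sup\{-\ell(h);\ h\in\mathcal T,\ \hat y+Lh\in\Xi\}\in[0,\infty].$$

This is the best decrease available in the linearized problem. In particular, $\Gamma=0$ expresses first-order stationarity.

Consider $\varepsilon_n\to0$ and any $\varepsilon_n$-certificates, whose entries carry the superscript $n$. For $h=t(x-\hat x)$ with $t>0$ and $x\in\omega$, define

$$h_n=t(x-x_3^n),\qquad v_n=S'(x_2^n;h_n),\qquad v=Lh. \tag{5.1}$$

The $h_n$ are bounded in $L^\infty$ and converge to $h$ in $H^*$.

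**Lemma 5.1.** *Under (B) and (A1), the following statements hold.*

*(i) $\langle Av_n-h_n,z\rangle=0$ if $z\in H$ vanishes q.e. on $I(y_2^n)$, or if $|z|$ is bounded by a multiple of $|v_n|$.*

*(ii) $v_n\rightharpoonup v$ in $H$.*

*(iii) The $v_n$ are bounded in $L^\infty$. If $0\le w\in C(\bar\Omega)$ and $v\le w$, then $v_n\le w+o(1)$ uniformly. The same holds for $-v$ and $-v_n$.*

*(iv) $-\ell(h)\le\liminf_n\langle\psi^n,v_n\rangle$.*

*Proof.* (i) In both cases $v_n\pm\theta z\in\mathcal C(x_2^n)$ for small $\theta>0$, so (F1) applies.

(ii) We have $\|v_n\|\le\|h_n\|$. Let $u$ be the weak limit of a subsequence; then also $|v_n|\rightharpoonup|u|$. The reactions $\mu_n$ at $x_2^n$ converge strongly to $\hat\mu$ and satisfy $\langle\mu_n,|v_n|\rangle=0$. Hence $|u|\in\mathcal C(\hat x)$, that is, $u\in H_0^1(O)$.

Let $0\le z\in C_c^\infty(O)$, and choose $c>0$ with $z\le c\hat y$. The functions $\min\{z,cy_2^n\}$ are admissible in (i) and converge strongly to $z$. Thus $\langle Au-h,z\rangle=0$, and so $u=v$.

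(iii) For $0\le\zeta\in C_c^\infty(\mathbb R^2)$, use $z=\min\{\zeta,kv_n^+\}$ in (i). This gives

$$\int_{\{kv_n^+>\zeta\}}\nabla v_n^+\cdot\nabla\zeta\le\|h_n\|_\infty\int\zeta.$$

Letting $k\to\infty$, we obtain $-\Delta v_n^+\le C$ in $\mathbb R^2$. Consequently, for every $r>0$ and almost every $s$,

$$v_n^+(s)\le\frac1{\pi r^2}\int_{B(s,r)}v_n^++Cr^2.$$

The choice $r=1$ gives a uniform bound. Further, $v_n^+\to v^+$ in $L^2$ and $v^+\le w$ in $\Omega$. The second assertion follows from the uniform continuity of $w$, letting first $n\to\infty$ and then $r\to0$. The argument for $v_n^-$ is the same.

(iv) Pair the two residuals in (2.2) with $h_n$ and $v_n$ and add. By (ii),

$$\ell(h)+\langle h_n-Av_n,p^n\rangle+\langle\eta^n,v_n\rangle+\langle h_n,\gamma^n\rangle+\langle\psi^n,v_n\rangle\to0.$$

The three middle terms are nonpositive by (F1), Definition 2.1 and the convexity of $\omega$. □

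**Theorem 5.2.** *Under (B), (A1) and (A2),*

$$\lim_{\varepsilon\to0}\varepsilon R(\varepsilon)=\Gamma.$$

*If $\Gamma<\infty$, then moreover $R(\varepsilon)\le\Gamma/\varepsilon+C\sqrt{\ln(1/\varepsilon)}$ for all small $\varepsilon$.*

*Proof.* Steps 1 and 2 give the upper bound, so there we assume $\Gamma<\infty$. We use (4.1) with $x_2=\hat x$, which reads

$$e(f)=\max_{h\in\omega-\hat x}\big(-\ell(h)-\langle f,Lh\rangle\big).$$

*Step 1. Approximate multipliers bounded in $L^1$.* Fix $\tau\in(0,\frac12]$ and put $t=(\Gamma+1)/\tau$. Let $h^k$ maximize

$$-\ell(h)-\tfrac k2\operatorname{dist}_{L^2}(Lh,Z)^2$$

over the compact convex set $t(\omega-\hat x)$. The maximum is nonnegative, so every cluster point $h$ of $(h^k)$ satisfies $Lh\in Z$. Hence $-\ell(h^k)\le\Gamma+\tau$ for some large $k$.

Let $z$ be the $L^2$ projection of $Lh^k$ onto $Z$, and put $f=k(Lh^k-z)$. Then $\sigma(f)=\int fz\le\langle f,Lh^k\rangle$. The optimality condition for $h^k$ gives $te(f)=-\ell(h^k)-\langle f,Lh^k\rangle$. Therefore $te(f)+\sigma(f)\le\Gamma+\tau$. Both terms are nonnegative, so

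$$e(f)\le\tau,\qquad\sigma(f)\le\Gamma+\tau.$$

Let $h_0\in t_0(\omega-\hat x)$ be as in (A2). Since $Lh_0+\delta_0\operatorname{sign}f\in Z$,

$$\delta_0\|f\|_1\le\sigma(f)-\langle f,Lh_0\rangle\le\sigma(f)+\ell(h_0)+t_0e(f).$$

Thus $\|f\|_1\le C$, independently of $\tau$.

*Step 2. Smoothing.* Let $P_\tau$ be the Dirichlet heat semigroup of $O$, acting on $L^2(\Omega)$ by restriction and extension by zero. It is self-adjoint and satisfies $0\le P_\tau u\le g_\tau*u$ for $u\ge0$ [8, Section 2.1]. We estimate the three quantities in Lemma 4.2 for $P_\tau f$.

- The identity $Lh-P_\tau Lh=\int_0^\tau P_\theta h\,d\theta$ gives $\|Lh-P_\tau Lh\|_\infty\le\tau\|h\|_\infty$. Hence $e(P_\tau f)\le C\tau$.
- The functions $\beta-\hat y$ and $\hat y-\alpha$ are nonnegative and Lipschitz. For $z\in Z$ we therefore have $\alpha-C\sqrt\tau\le\hat y+P_\tau z\le\beta+C\sqrt\tau$. Hence $\sigma(P_\tau f)\le\Gamma+C\sqrt\tau$.
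- By (2.5) and duality, $\|P_\tau f\|\le C\sqrt{\ln(1/\tau)}$.

For $\tau=\varepsilon^3$ and small $\varepsilon$, Lemma 4.2 applies and gives the asserted upper bound.

*Step 3. Almost feasible test states.* Let $\lambda=\liminf_{\varepsilon\to0}\varepsilon R(\varepsilon)$. To prove $\lambda\ge\Gamma$ we may assume $\lambda<\infty$. Choose $\varepsilon_n$-certificates with $\varepsilon_n\to0$ and $\varepsilon_n\|\psi^n\|\to\lambda$. Let $h\in\mathcal T$ satisfy

$$\alpha+\delta\le\hat y+Lh\le\beta-\delta\qquad\text{for some }\delta>0, \tag{5.2}$$

and use the notation (5.1). We claim that

$$d_\Xi(\hat y+v_n)\le C\varepsilon_n^2\qquad\text{for large }n. \tag{5.3}$$

Let $W_n$ be the set where $\hat y+v_n$ violates one of the bounds. By (A2) there is $c>0$ such that $\alpha<\hat y<\beta$ on the compact set $\{\hat y\le2c\}\subset\bar\Omega$. Apply Lemma 5.1(iii) to $v$ with $w=(\beta-\hat y-\delta)^+$, and to $-v$ with $w=(\hat y-\alpha-\delta)^+$. It follows that $W_n\subset\{\hat y>2c\}$ for large $n$, up to a null set.

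Put $U=\{\hat y>c\}$. Let $\pi_n$ have the least norm among the elements of $H$ that are at least $1$ q.e. on $U\cap I(y_2^n)$. Then $A\pi_n\ge0$ and $\pi_n\ge0$. The competitor $(\hat y-y_2^n)/c$ shows that $\|\pi_n\|\le\varepsilon_n/c$.

Let $u_n$ be the orthogonal projection of $v_n-A^{-1}h_n$ onto $H_0^1(U)$, so that $Au_n=Av_n-h_n$ in $U$. By the maximum principle,

$$|u_n|\le2\|v_n-A^{-1}h_n\|_\infty\le C_1.$$

Each of the functions $z=(\pm u_n-C_1\pi_n)^+$ lies in $H_0^1(U)$ and vanishes q.e. on $I(y_2^n)$. Lemma 5.1(i) gives $\|z\|^2=-C_1\langle A\pi_n,z\rangle\le0$. Therefore $|u_n|\le C_1\pi_n$.

Since $Av=h$ in $U$, we have $u_n\rightharpoonup0$. The functions $v_n-u_n$ thus converge weakly to $v$ and have uniformly bounded Laplacians in $U$. By interior regularity they converge uniformly on $\{\hat y\ge2c\}$. In view of (5.2), $W_n\subset\{C_1\pi_n>\delta/2\}$ for large $n$, and so

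$$|W_n|\le C\|\pi_n\|_4^4\le C\varepsilon_n^4.$$

The function $z_n=(\hat y+v_n-\beta)^+$ is bounded by $|v_n|$ and vanishes outside $W_n$. By Lemma 5.1(i) and (F3),

$$\|z_n\|^2=\int\big(h_n-\Delta(\hat y-\beta)\big)z_n\le C|W_n|^{1/2}\|z_n\|.$$

The same estimate holds for $(\alpha-\hat y-v_n)^+$. This proves (5.3).

*Step 4. The lower bound.* By (2.3) and (5.3),

$$\langle\psi^n,v_n\rangle\le(\varepsilon_n+C\varepsilon_n^2)\|\psi^n\|.$$

Lemma 5.1(iv) now gives $-\ell(h)\le\lambda$. If $h$ is any direction admitted in the definition of $\Gamma$, then $(1-\theta)h+\theta h_0$ satisfies (5.2) for $0<\theta\le1$. Letting $\theta\to0$, we conclude that $\Gamma\le\lambda$. □

Under these assumptions there is no intermediate growth: $R(\varepsilon)$ is either $O(\sqrt{\ln(1/\varepsilon)})$ or at least of order $1/\varepsilon$.

**Example 1 (continued).** At the maximizer, $\hat y=(1-|s|^2)/4$, and (A1), (A2) hold with $h_0=0$. The lower state bound gives $\Gamma\le\int_\Omega(1+\hat y)=9\pi/8$. This value is approached by the admissible directions with $Lh=-(\hat y+1-|s|^{2k})$ as $k\to\infty$. Hence $R(\varepsilon)\sim9\pi/(8\varepsilon)$.

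## 6 Local solutions

At local solutions the logarithmic bound needs neither convexity nor strict complementarity. Let $F=\{x\in\omega;\ S(x)\in\Xi\}$, and let $\varrho(y)=\max\{y-\beta,\alpha-y,0\}$ be the pointwise violation of the bounds. We use the following qualification condition.

**(Q)** $d_F(x)\le C\|\varrho(S(x))\|_\infty$ for all $x\in\omega$ near $\hat x$.

**Proposition 6.1.** *Under (B), condition (Q) holds if $M$ is calm at $(0,0,\hat x,\hat y)$. It also holds if $\omega$ is convex, $\alpha\le0$, and $S(x_0)<\beta$ on $\bar\Omega$ for some $x_0\in\omega$.*

*Proof.* Let $x\in\omega$, $y=S(x)$ and $m=\|\varrho(y)\|_\infty$. The assumptions on $\alpha,\beta$ provide $y_0\in H$ and $\delta>0$ with $\alpha+\delta\le y_0\le\beta-\delta$. For $\theta=m/(m+\delta)$ we have $(1-\theta)y+\theta y_0\in\Xi$, so $d_\Xi(y)\le Cm$. Calmness gives $d_F(x)\le Cd_\Xi(y)$ near $\hat x$, and (Q) follows.

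In the second case choose $\delta>0$ with $S(x_0)\le\beta-\delta$. By (F3), $(1-\theta)x+\theta x_0\in F$ for $\theta=m/(m+\delta)$. □

**Theorem 6.2.** *Assume (B) and (Q), and write $d(x)=d_\Xi(S(x))$.*

*(i) For $x\in\omega\setminus F$ near $\hat x$, one has $d_F(x)\le Cd(x)\sqrt{\ln(1/d(x))}$.*

*(ii) If $(\hat x,\hat y)$ is a local solution of (2.1), then $R(\varepsilon)\le C\sqrt{\ln(1/\varepsilon)}$ for all small $\varepsilon$.*

*Proof.* For $x\in\omega$, the functions $\varrho(S(x))$, extended by zero, are uniformly Lipschitz. They satisfy $\varrho(S(x))\le|S(x)-y'|$ for every $y'\in\Xi$. Convolution with $g_\tau$ and (2.5) give

$$\|\varrho(S(x))\|_\infty\le C\sqrt{\ln(1/\tau)}\,d(x)+C\sqrt\tau. \tag{6.1}$$

The choice $\tau=d(x)^2$ proves (i).

For (ii), put $J(x)=\varphi(x,S(x))$. This function is Lipschitz near $\hat x$, so $J(x)\ge J(\hat x)-Cd_F(x)$ there. Combine this with (Q) and with (6.1) for $\tau=\varepsilon^{10}$. We obtain $r>0$, independent of $\varepsilon$, and $\Lambda=C\sqrt{\ln(1/\varepsilon)}$ such that, for small $\varepsilon$,

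$$J(x)\ge J(\hat x)-\Lambda d(x)-\varepsilon^4\qquad\text{if }x\in\omega,\ \|x-\hat x\|\le r.$$

Let $x^*$ minimize $\Phi(x,S(x))$ over this compact set, where

$$\Phi(x,y)=\varphi(x,y)+\Lambda^2\varepsilon^{-4}d_\Xi(y)^2+\|x-\hat x\|^2.$$

With $u=\Lambda d(x^*)/\varepsilon^4$, comparison with $\hat x$ gives

$$\varepsilon^4(u^2-u-1)+\|x^*-\hat x\|^2\le0.$$

Hence $u\le2$ and $\|x^*-\hat x\|\le2\varepsilon^2$. For small $\varepsilon$, therefore, $x^*$ is a local minimizer on $\omega$.

Put $(x_1,y_1)=(x^*,S(x^*))$, and let $y_3$ be the projection of $y_1$ onto $\Xi$ in $H$. Then $\|y_3-\hat y\|\le2\varepsilon^2$, and

$$\psi:=2\Lambda^2\varepsilon^{-4}A(y_1-y_3)\in N_\Xi(y_3),\qquad\|\psi\|=2\Lambda u\le4\Lambda.$$

At $(x_1,y_1)$ we have $\nabla_y\Phi=\nabla_y\varphi+\psi$ and $\|\nabla_x\Phi-\nabla_x\varphi\|\le4\varepsilon^2$.

We now apply the fuzzy sum rule for a Lipschitz and a lower semicontinuous function [11, Theorem 2.33]. It provides $x_2$ and $x_3\in\omega$ arbitrarily close to $x^*$, a Fréchet subgradient $\xi$ of $\Phi(\cdot,S(\cdot))$ at $x_2$, and $\gamma\in\widehat N_\omega(x_3)$, with $\|\xi+\gamma\|$ arbitrarily small. With the gradients taken at $(x_2,S(x_2))$, the pair $(\xi-\nabla_x\Phi,-\nabla_y\Phi)$ is polar to the graph of $S'(x_2;\cdot)$. By (F2) it equals $(p,\eta-Ap)$ for some $p\in\mathcal C(x_2)$ and $\eta\in\mathcal C(x_2)^\circ$. Since $\nabla\Phi$ is continuous, these data form an $\varepsilon$-certificate when $\varepsilon$ is small. □

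Both estimates are optimal, already for a linear objective and constant bounds.

**Theorem 6.3.** *There is a problem (2.1) with linear objective and constant control and state bounds, and a global solution satisfying (Q), at which*

$$R(\varepsilon)\sim\sqrt{\frac{\ln(1/\varepsilon)}{4\pi}}\qquad(\varepsilon\to0).$$

*Moreover, $d_F(x)\ge c\,d(x)\sqrt{\ln(1/d(x))}$ with some $c>0$ along a sequence in $\omega\setminus F$ converging to $\hat x$. In particular, $M$ is not calm there.*

*Proof. Step 1. The problem.* Let $\Omega$ be the unit disc, $a=0$ and $\omega=\{1\le x\le3\}$. Then $S=A^{-1}$ on $\omega$, and all controls in $\omega$ are regular. Let $h$ be the characteristic function of $\{|s|>\frac12\}$, and put

$$\hat x=1+h,\qquad\alpha\equiv-1,\qquad\beta\equiv\hat y(0).$$

Radial integration gives $\beta-\hat y\ge|s|^2/4$, with equality for $|s|\le\frac12$. Since $S(1)\le\frac14<\beta$, Proposition 6.1 yields (Q).

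Define

$$G(s)=\frac1{2\pi}\ln\frac1{|s|},\qquad q=\min\Big\{G,\frac{\ln2}{2\pi}\Big\},\qquad\varphi(x,y)=-\langle x,q\rangle.$$

Every $x\in\omega$ satisfies $x\ge\hat x$ where $G>q$. Hence, for $x\in F$,

$$\langle x-\hat x,q\rangle\le\int G\,(x-\hat x)=S(x)(0)-\beta\le0. \tag{6.2}$$

So $\hat x$ is a global solution. The function $v=A^{-1}h$ satisfies $0\le v\le v_0$, where $v_0:=v(0)=\langle h,q\rangle>0$.

*Step 2. Upper bound.* For small $r$, take $x_1=x_2=x_3=\hat x$, $y_1=y_2=\hat y$ and

$$y_3=\hat y+\chi_{0,r,2r}(\beta-\hat y),\qquad\psi=\nu_{0,r},\qquad p=A^{-1}\psi,\qquad\eta=0,\qquad\gamma=q-p.$$

Here $p=\min\{G,\frac1{2\pi}\ln\frac1r\}$. Thus $\gamma$ is nonpositive and vanishes for $|s|\ge\frac12$, so $\gamma\in N_\omega(\hat x)$. Also $\psi\in N_\Xi(y_3)$, $\|y_3-\hat y\|\le Cr^2$, and both residuals in (2.2) vanish. Taking for $r$ a small fixed multiple of $\sqrt\varepsilon$, we get

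$$R(\varepsilon)^2\le\|\psi\|^2=\frac1{2\pi}\ln\frac1r=\frac1{4\pi}\ln\frac1\varepsilon+O(1).$$

*Step 3. Lower bound.* Let $\varepsilon_n\to0$, choose certificates with $\|\psi^n\|\le R(\varepsilon_n)+1$, and define $v_n$ by (5.1) with $t=1$ and $x=\hat x+h$. Put

$$r_n=\sqrt{\varepsilon_n}\,\ln(1/\varepsilon_n),\qquad\chi_n=\chi_{0,r_n,1}.$$

Fix $\delta>0$. By Lemma 5.1(iii), the functions $z_n=v_n-(v_0+\delta)\chi_n$ are uniformly bounded, and for large $n$ they are nonpositive on $B(0,r_n)$. Outside this disc, $\beta-\hat y\ge r_n^2/4$. Hence $\hat y+cr_n^2z_n\in\Xi$ for a fixed small $c>0$. By (2.3) and Step 2,

$$\langle\psi^n,z_n\rangle\le\frac{\varepsilon_n\|\psi^n\|}{cr_n^2}\to0.$$

Since $-\ell(h)=v_0$, Lemma 5.1(iv) gives

$$v_0\le(v_0+\delta)\liminf_n\|\psi^n\|\,\|\chi_n\|.$$

By (2.4), $\|\chi_n\|^2\sim4\pi/\ln(1/\varepsilon_n)$. Letting $\delta\to0$ proves the asymptotic formula.

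*Step 4. The error bound.* Let $x_t=\hat x+th$ with small $t>0$. By (6.2), $d_F(x_t)\ge tv_0/\|q\|$. On the other hand, $S(x_t)-tv_0\chi_{0,r,1}\in\Xi$ for $r=2\sqrt{tv_0}$, so $d(x_t)\le Ct/\sqrt{\ln(1/t)}$. The function $d\mapsto d\sqrt{\ln(1/d)}$ increases near zero, and therefore

$$d(x_t)\sqrt{\ln(1/d(x_t))}\le Ct\le Cd_F(x_t).\qquad\square$$

## 7 Conclusion

For membranes with two-sided pointwise state bounds, the fuzzy rule of [13] does not apply when the controls are free, and it excludes no feasible point when they are bounded in $L^\infty$. In the second case it can be repaired by requiring $\|\psi\|=O(b(\varepsilon))$ for a positive function $b$. The useful choices of $b$ are determined exactly:

1. The strengthened rule holds at all local solutions satisfying (B) and (Q) if and only if $\liminf_{\varepsilon\to0}b(\varepsilon)/\sqrt{\ln(1/\varepsilon)}>0$ (Theorems 6.2 and 6.3).
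2. It rejects all points with $\Gamma>0$ satisfying (B), (A1) and (A2) if and only if $\liminf_{\varepsilon\to0}\varepsilon b(\varepsilon)=0$ (Theorem 5.2 and Example 1).

We have not identified the limit of $\varepsilon R(\varepsilon)$ at general points without strict complementarity.

## References

[1] J.F. Bonnans and A. Shapiro (2000), *Perturbation Analysis of Optimization Problems*, Springer, New York.

[2] E. Börgens, C. Kanzow, P. Mehlitz and G. Wachsmuth (2020), New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions, *SIAM J. Optim.* **30**, 2956–2982.

[3] J.M. Borwein, S. Fitzpatrick and R. Girgensohn (2003), Subdifferentials whose graphs are not norm × weak* closed, *Canad. Math. Bull.* **46**, 538–545.

[4] J.M. Borwein and Q.J. Zhu (1999), A survey of subdifferential calculus with applications, *Nonlinear Anal.* **38**, 687–773.

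[5] H. Brezis and T. Gallouet (1980), Nonlinear Schrödinger evolution equations, *Nonlinear Anal.* **4**, 677–681.

[6] E. Casas (1986), Control of an elliptic problem with pointwise state constraints, *SIAM J. Control Optim.* **24**, 1309–1318.

[7] D. Cioranescu and F. Murat (1997), A strange term coming from nowhere, in *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, Boston, 45–93.

[8] E.B. Davies (1989), *Heat Kernels and Spectral Theory*, Cambridge University Press, Cambridge.

[9] F. Harder and G. Wachsmuth (2018), The limiting normal cone of a complementarity set in Sobolev spaces, *Optimization* **67**, 1579–1603.

[10] F. Mignot (1976), Contrôle dans les inéquations variationnelles elliptiques, *J. Functional Anal.* **22**, 130–185.

[11] B.S. Mordukhovich (2006), *Variational Analysis and Generalized Differentiation I*, Springer, Berlin.

[12] I. Neitzel and G. Wachsmuth (2020), First-order conditions for the optimal control of the obstacle problem with state constraints, arXiv:2012.15324.

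[13] J. Outrata, J. Jarušek and J. Stará (2008), On optimality conditions in control of elliptic variational inequalities, Preprint 183, Institute of Mathematics, Academy of Sciences of the Czech Republic. All citations refer to this version.

[14] G.M. Troianiello (1987), *Elliptic Differential Equations and Obstacle Problems*, Plenum Press, New York.
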